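\documentclass[11pt]{article}
\usepackage{fullpage,mathptmx,microtype,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}

\title{Bethe Hessian Eigenvectors Are Flatter than Random Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that in the stochastic block model with fixed common expected degree $d>1$, the largest entry of an informative unit eigenvector of the Bethe Hessian has exact order $(\log n)^{\theta}/\sqrt n$, where $0<\theta<1/2$. These eigenvectors are therefore flatter than a uniformly random unit vector, even though the degrees are unbounded. The exponent depends on the signal strength and tends to the Gaussian value $1/2$ at the Kesten--Stigum threshold.

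We identify $\theta$ through an extremal problem for the Green's function over all trees, and show that it governs the tail of the limiting eigenvector. We then compare the finite eigenvector with its limit entry by entry, with polynomially small error.
\end{abstract}

\section{Introduction}

Localization is the basic obstacle to spectral clustering in sparse graphs. At fixed expected degree, the extreme eigenvalues of the adjacency matrix come from the vertices of highest degree, and their eigenvectors concentrate around those vertices \cite{KS,HM}. To avoid this, Saade, Krzakala and Zdeborov\'a \cite{SKZ} proposed clustering with the negative eigenvectors of the Bethe Hessian
\[
H(t,G):=(t^2-1)I+D-tA,\qquad t=\pm\sqrt d,
\]
where $A$ and $D$ are the adjacency and degree matrices and $d$ is the expected degree.

This method is now known to work in the stochastic block model. Stephan and Zhu \cite{SZ} counted the negative outliers for $d\ge2$ and proved weak recovery for large $d$. Dong and McKenzie extended first the count \cite{DM1} and then weak recovery \cite{DM2} to all $d>1$. The second paper approximates the eigenvectors in $\ell^2$ using a field $V$ on the limiting Poisson tree, built from Green's function weights.

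Stephan and Zhu also asked why these eigenvectors escape localization. An $\ell^2$ approximation says little about individual entries, since for a unit eigenvector $v$ it gives only $\|v\|_\infty=o(1)$. In this work we ask how large the largest entry really is. The natural guesses for $\sqrt n\|v\|_\infty$ are $\sqrt{\log n}$, as for a uniformly random unit vector, and the maximum degree $\log n/\log\log n$. Both are too large. Precise statements are given as Theorems~\ref{thm:main}, \ref{thm:entry} and~\ref{thm:theta}.

\begin{thm}[Informal]
For every fixed $d>1$, each informative unit eigenvector $v$ of the Bethe Hessian satisfies
\[
\|v\|_\infty\asymp\frac{(\log n)^{\theta}}{\sqrt n}
\]
with high probability, where $\theta\in(0,1/2)$ depends only on $d$ and the planted eigenvalue. Away from short cycles, entries of this order occur only at vertices of bounded degree.
\end{thm}

To see where the exponent comes from, write the equation for an eigenvalue $-\delta$ as
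\[
v(u)=\frac{t}{t^2-1+\delta+\deg(u)}\sum_{w\sim u}v(w).
\]
An entry can exceed the average of its neighbors by a factor of at most $t$, whatever its degree. A large entry must therefore be built up over many generations. If the neighborhood of $u$ begins with a $k$-ary tree, each generation contributes a factor $k\Gamma_{[k]}$, where $\Gamma_{[k]}$ is the Green's function weight of that tree. A given bounded-degree pattern with $N$ vertices has probability $e^{-\Theta(N)}$, so the graph contains such patterns up to size about $\log n$. They produce entries of size $(\log n)^{\theta_k}/\sqrt n$, with $\theta_k=\log(k\Gamma_{[k]})/\log k$. The true exponent is the optimum over all trees. For some parameters a regular tree is optimal, and for others none is.

There are two main difficulties. The first is the matching upper bound on the tree. For recursions $b=\sum_j a_jb_j$ whose weights are independent of the $b_j$, stretched exponential tails go back to Harris \cite{Ha}, and Liu \cite{Liu} related their exponent to the power $p$ for which $\operatorname{ess\,sup}\sum_ja_j^p=1$. Here each weight depends on the whole subtree below it. This dependence cannot be discarded, because it is what suppresses high degrees. We construct a function of the weight that makes a power of the message exactly subadditive along the tree. It plays the role of an extremal norm in the theory of the joint spectral radius \cite{Ba}.

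The second difficulty is to control all $n$ entries on the finite graph. The entrywise analysis of \cite{AFWZ} applies to block models with logarithmic degrees, and the delocalization results of \cite{ADK} also need growing degree. At fixed degree, polylogarithmic bounds are known for random regular graphs \cite{HY}. Our argument draws on the leave-one-out method of \cite{AFWZ} and the local resampling of \cite{HY}. We remove a ball of logarithmic radius and use the tree weights to convert $v$ into an almost exact eigenvector of the remaining graph. That graph has few vertices at which the $\ell^2$ approximation is poor, and the boundary of the ball meets only a bounded number of them. Their effect on the center is polynomially small.

\section{Main Results}

\subsection{The Stochastic Block Model}

Fix a symmetric nonnegative $r\times r$ matrix $P$ and a positive probability vector $\pi$. Let $\sigma:[n]\to[r]$ give the label $a$ to $\pi_an$ vertices. The graph $G=G_n$ contains each edge $uv$ independently with probability $P_{\sigma(u)\sigma(v)}/n$. Put $Q_{ab}:=P_{ab}\pi_b$, and assume that every row of $Q$ sums to the same $d>1$. An eigenvalue $\mu$ of $Q$ is \emph{informative} if $\mu^2>d$.

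The local limit of $G$ is the labeled Galton--Watson tree $(T,o)$. Its root label has law $\pi$, and a vertex of label $a$ has $\mathrm{Poi}(Q_{ab})$ children of label $b$. In a rooted tree we write $|x|$ for the depth of $x$, $x^-$ for its parent, $\ch(x)$ for its children and $T_x$ for the subtree below it. The induced labeled ball of radius $j$ around $u$ is $B_j(G,u)$. Constants $c,C>0$ depend only on the model and may change from line to line.

\subsection{Weights and vertex fields}

Let $t:=\sqrt d$ and $\delta>0$. On any locally finite rooted tree, the weights of \cite{DM2} are obtained by iterating
\begin{equation}\label{eq:gamma}
\Gamma_u=\frac{t}{t^2+\delta+\sum_{w\in\ch(u)}(1-t\Gamma_w)}
\end{equation}
from zero. They satisfy $0<\Gamma_u\le t/(t^2+\delta)<1/t$. Define the \emph{path weight}
\[
g(x):=\prod_{u\text{ a strict ancestor of }x}\Gamma_u .
\]
The Green's function of $H(t,T)+\delta$ between $o$ and $x$ is $g(x)\Gamma_x/(t-\Gamma_o)$.

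Let $\mu>\sqrt d$ be an eigenvalue of $Q$ with eigenspace $\cF_\mu$, and let $r_+$ count such eigenvalues with multiplicity. We use the following results.

\begin{enumerate}
\item[(A)] For every small fixed $\eps>0$, with high probability $H(t,G)$ has exactly $r_+$ eigenvalues below $-\eps$ \cite[Theorem 2.1]{DM1}. Of these, $\dim\cF_\mu$ converge to $-\delta(\mu)$, where $\delta(\cdot)$ is positive, strictly increasing, and tends to $0$ at $\sqrt d$ \cite[Theorem 2.2, Proposition 4.9 and its proof]{DM2}. Let $E_{\mu,n}$ be the span of their eigenvectors.
\item[(B)] Take $\delta=\delta(\mu)$ and $\varphi\in\cF_\mu$. On $T$, the sums $b_o^{(j)}:=\sum_{|x|=j}g(x)\varphi(\sigma(x))$ converge in $L^2$ to a limit $b_o$. The limits for the subtrees satisfy $b_u=\Gamma_u\sum_{w\in\ch(u)}b_w$, and $\EE[b_o\mid\sigma(o)=a]$ is a positive multiple of $\varphi(a)$ \cite[Proposition 5.3 and its proof]{DM2}.
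\item[(C)] Put $V_\varphi(T):=b_o/(1-\Gamma_o/t)$. Evaluating this with each vertex in turn as the root gives a solution of $(H(t,T)+\delta)V_\varphi=0$ \cite[Proposition 6.7]{DM2}.
\end{enumerate}

By (B), the linear map $\varphi\mapsto V_\varphi$ is injective. We give $\cF_\mu$ the Euclidean norm $(\EE V_\varphi(T)^2)^{1/2}$. For $\mu<-\sqrt d$, the same statements hold for $H(-t,G)$, with $\delta=\delta(|\mu|)$ and with $(t,\Gamma)$ replaced by $(-t,-\Gamma)$.

\subsection{Our result}

Call a locally finite rooted tree \emph{leafless} if every vertex has a child.

\begin{dfn}\label{def:theta}
For $t>1$ and $\delta>0$, set
\[
p:=\inf\Big\{q\ge1:\ \sup_{\tau\text{ leafless}}\ \sum_{x\in\tau}g(x)^q<\infty\Big\},\qquad \theta(t,\delta):=1-\frac1p .
\]
\end{dfn}

In the next two theorems $\mu$ is any informative eigenvalue and $\theta=\theta(\sqrt d,\delta(|\mu|))$.

\begin{thm}[Largest entry]\label{thm:main}
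We have $0<\theta<1/2$. With probability tending to one, every unit vector $v\in E_{\mu,n}$ satisfies
\[
c\,\frac{(\log n)^\theta}{\sqrt n}\le\|v\|_\infty\le C\,\frac{(\log n)^\theta}{\sqrt n}.
\]
For every unit $\varphi\in\cF_\mu$ and all large $s$, the limiting field satisfies
\[
\exp(-Cs^{1/\theta})\le\PP(|V_\varphi(T)|\ge s)\le\exp(-cs^{1/\theta}).
\]
\end{thm}

If $B_L(G,u)$ is a tree, let $\overline V_\varphi(G,u):=\EE[V_\varphi(T)\mid B_L(T,o)\cong B_L(G,u)]$.

\begin{thm}[Entrywise approximation]\label{thm:entry}
There is $L=L(n)\asymp\log n$ for which the following holds with probability tending to one. There is a linear isometry $v\mapsto\varphi_v$ from $E_{\mu,n}$ onto $\cF_\mu$ such that, for every unit $v\in E_{\mu,n}$ and every $u$ for which $B_L(G,u)$ is a tree,
\[
\big|\sqrt n\,v(u)-\overline V_{\varphi_v}(G,u)\big|\le n^{-c}
\qquad\text{and}\qquad
\deg(u)^\theta\,|v(u)|\le C\,\frac{(\log n)^\theta}{\sqrt n}.
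\]
\end{thm}

To describe the exponent, for real $k\ge1$ let $\Gamma_{[k]}$ be the smaller root of
\[
tk\Gamma^2-(t^2+\delta+k)\Gamma+t=0,
\qquad\text{and put}\qquad
\theta_k:=\frac{\log(k\Gamma_{[k]})}{\log k}\quad(k>1).
\]
For integer $k$, $\Gamma_{[k]}$ is the weight of the $k$-ary tree.

\begin{thm}[The exponent]\label{thm:theta}
Fix $t>1$.
\begin{enumerate}
\item For every $\delta>0$,\ \ $\sup_{k\in\{2,3,\dots\}}\theta_k\le\theta(t,\delta)\le\sup_{k\in(1,\infty)}\theta_k$.
\item If at $\delta_0$ the second supremum is attained at an integer $k$, then $\theta(t,\delta)=\theta_k$ for all $\delta$ in a neighborhood of $\delta_0$.
\item $\theta(t,\delta)\to1/2$ as $\delta\downarrow0$.
\end{enumerate}
\end{thm}

For example, when $d=4$ and $\delta=1$, evaluating the bounds in (1) gives $0.2407<\theta<0.2410$. We do not have a closed formula for all parameters; see Remark~\ref{rem:alternate}.

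\begin{remark}
The field associated with a non-backtracking eigenvector is a multiple of the Kesten--Stigum martingale limit \cite{BLM}, in which every weight is $1/\mu$. A root with $K$ children can then have a value of order $K$, so the tail of that field is at least $\exp(-Cs\log s)$. The much lighter tail in Theorem~\ref{thm:main} is due to the dependence of the weights on the geometry.
\end{remark}

Section~\ref{sec:exponent} studies the deterministic extremal problem and proves Theorem~\ref{thm:theta}. Section~\ref{sec:tails} derives the tail bounds. Section~\ref{sec:finite} compares a single entry of an eigenvector with the tree field, and Section~\ref{sec:largest} completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:entry}. We write the arguments for $\mu>0$. For $\mu<0$, all identities hold with $(-t,-\Gamma)$ and all estimates hold for absolute values. Signs matter only in Proposition~\ref{prop:lower}, where we treat both cases.

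\section{The critical exponent}\label{sec:exponent}

\subsection{Contraction}

It is convenient to use $y_u:=1-t\Gamma_u$. With $Y=\sum_{w\in\ch(u)}y_w$, recursion \eqref{eq:gamma} reads
\begin{equation}\label{eq:y}
y_u=\Phi(Y):=\frac{\delta+Y}{t^2+\delta+Y},\qquad \Gamma_u=\frac{t}{t^2+\delta+Y}.
\end{equation}
Put $y_0:=\Phi(0)/2$ and $\gamma:=t^2/(t^2+\delta)<1$. We also run \eqref{eq:y} from prescribed boundary values, always taken in $[y_0,1]$.

\begin{lemma}\label{lem:contract}
Let $j\ge1$ and $|\delta'-\delta|\le\delta/2$. Suppose that $y$ and $y'$ take values in $[y_0,1]$ and satisfy \eqref{eq:y} at all depths less than $j$, with shifts $\delta$ and $\delta'$ respectively. Then
\[
\Big|\log\frac{y_o}{y_o'}\Big|+\Big|\log\frac{\Gamma_o}{\Gamma_o'}\Big|\le C(\gamma^j+|\delta-\delta'|),
\]
and the path weights of either solution satisfy $\sum_{|x|=j}g(x)^2\le C\gamma^j$. The constant does not depend on the tree.
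\end{lemma}

\begin{proof}
For either shift, say $\delta'$, we have
\[
\frac{d\log\Phi}{d\log Y}=\frac{\Gamma^2Y}{\Phi(Y)}=\frac{t^2Y}{(\delta'+Y)(t^2+\delta'+Y)}\le\frac{t^2}{t^2+2\delta'}\le\gamma .
\]
Also $|d\log\Gamma/d\log Y|\le1$, and the derivatives of $\log\Phi$ and $\log\Gamma$ in the shift are bounded. Since $|\log(Y/Y')|\le\max_w|\log(y_w/y'_w)|$, the first claim follows by induction. The same display gives $\Gamma_u^2\sum_{w\in\ch(u)}y_w\le\gamma y_u$. Hence $\sum_{|x|=j}g(x)^2y_x\le\gamma^j$, which proves the second claim.
\end{proof}

Let $y_*$ be the value of $y$ on an infinite ray. Deleting a branch decreases $y$ and increases $\Gamma$ at its ancestors, and changes no other remaining weight. In particular, $y_o\ge y_*$ on every infinite tree. Define
\[
\Sigma_j(q):=\sup_{\tau\text{ leafless}}\sum_{|x|=j}g(x)^q .
\]

\begin{lemma}\label{lem:critical}
We have $1<p<2$, and $1\le\Sigma_j(p)\le C$ for all $j$. For $1\le q<p$, the sequence $\Sigma_j(q)$ grows exponentially.
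\end{lemma}

\begin{proof}
A vertex with $K$ children in a leafless tree has $K\Gamma\le t/y_*$, so $\Sigma_j(q)$ is finite for $q\ge1$. Clearly $\Sigma_{i+j}\le\Sigma_i\Sigma_j$. Conversely, replacing all subtrees at depth $i$ by copies of another tree changes each path weight at depth $i$ by a bounded factor, by Lemma~\ref{lem:contract}. Thus $\Sigma_{i+j}\ge c_q\Sigma_i\Sigma_j$. By Fekete's lemma there is $\Lambda(q)$ with
\[
e^{j\Lambda(q)}\le\Sigma_j(q)\le c_q^{-1}e^{j\Lambda(q)}.
\]
The function $\Lambda$ is finite and convex. It is strictly decreasing because $\Gamma<1/t$. Lemma~\ref{lem:contract} gives $\Lambda(2)<0$. Since $k\Gamma_{[k]}\to t>1$, a $k$-ary tree with $k$ large gives $\Lambda(q)>0$ for some $q>1$. So $\Lambda$ has a unique zero. It lies in $(1,2)$ and equals $p$.
\end{proof}

It follows that $0<\theta<1/2$. From now on $\beta:=1/\theta>2$ denotes the conjugate exponent of $p$.

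\subsection{Extremal trees}

The constant in Lemma~\ref{lem:critical} would accumulate under iteration. We remove it by reweighting.

\begin{prop}\label{prop:psi}
There is a nondecreasing function $\Psi:[y_*,1]\to[c,C]$ such that, whenever $y_1,\dots,y_K\in[y_*,1]$ with $K\ge1$ and $Y\ge\sum_iy_i$,
\begin{equation}\label{eq:psi}
\Gamma^p\sum_{i=1}^K\Psi(y_i)\le\Psi(\Phi(Y)),\qquad\text{where }\Gamma=\frac{t}{t^2+\delta+Y}.
\end{equation}
\end{prop}

\begin{proof}
Define
\[
\Psi_0(y):=\liminf_{j\to\infty}\ \sup\Big\{\sum_{|x|=j}g(x)^p:\ \tau\text{ leafless},\ y_o\le y\Big\}.
\]
This function is nondecreasing and bounded. Join trees with root values at most $y_1,\dots,y_K$ to a new root. The new root has value at most $\Phi(Y)$ and weight at least $\Gamma$, so $\Psi_0$ satisfies \eqref{eq:psi}. Moreover $\Psi_0(y)>0$ for $y>y_*$. Indeed, by Lemma~\ref{lem:contract}, placing a path of a suitable fixed length above any tree brings its root value below $y$, and this costs only a constant factor in the path weights.

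Set $\psi:=\Psi_0(\Phi(2y_*))>0$ and $\Psi:=\max\{\Psi_0,\psi y_*/t\}$. For $K=1$, \eqref{eq:psi} still holds because $\Gamma<1$. For $K\ge2$, write $y=\Phi(Y)$, so that $\Psi_0(y)\ge\psi$. Let $J$ be the set of $i$ with $\Psi(y_i)=\Psi_0(y_i)$, let $K'=K-|J|$, and let $\Gamma'=t/(t^2+\delta+\sum_{i\in J}y_i)$. Then $\Gamma/\Gamma'\le1-K'\Gamma y_*/t$. Applying \eqref{eq:psi} for $\Psi_0$ to the indices in $J$, if there are any, gives
\[
\Gamma^p\sum_i\Psi(y_i)\le\Big(1-\frac{K'\Gamma y_*}{t}\Big)\Psi_0(y)+\frac{K'\Gamma y_*}{t}\,\psi\le\Psi(y).\qedhere
\]
\end{proof}

Iterating \eqref{eq:psi} shows that, in any tree, every antichain $\mathcal A$ of vertices with infinite subtrees satisfies
\begin{equation}\label{eq:antichain}
\sum_{x\in\mathcal A}g(x)^p\,\Psi(y_x)\le\Psi(y_o).
\end{equation}
We next find finite trees that attain this bound up to constants.

\begin{prop}\label{prop:extremal}
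For every $\eps\in(0,1)$ there is a finite rooted tree $\tau$, with degrees at most $C$ and at most $C\eps^{-p}$ vertices, such that for all boundary values at its leaves,
\[
\sum_{x\text{ a leaf of }\tau}g(x)\ge c\,\eps^{1-p}.
\]
\end{prop}

\begin{proof}
Choose $j$ with $t^{-j}<\eps$ and a leafless tree with $\sum_{|x|=j}g(x)^p\ge1/2$. Suppose a vertex of depth less than $j$ has $K$ children, where $K(t/Ky_*)^p\le(t/(t^2+\delta+1))^p$. Keeping only the child with the largest contribution does not decrease the sum. As $p>1$, we may therefore assume that degrees at depths less than $j$ are bounded, and hence that $c\le\Gamma<1/t$ there.

Let $\tau$ be obtained by stopping every ray at its first vertex with $g\le\eps$. Its leaves have $c\eps\le g\le\eps$. Lemma~\ref{lem:critical}, applied below each leaf, gives $\sum_{\text{leaves}}g^p\ge c$. Thus $\sum_{\text{leaves}}g\ge c\eps^{1-p}$. By \eqref{eq:antichain} there are at most $C\eps^{-p}$ leaves. The vertices with $t^i\eps<g\le t^{i+1}\eps$ also form an antichain, so there are at most $C(t^i\eps)^{-p}$ of them. Summing over $i\ge0$ bounds the size of $\tau$.

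It remains to change the boundary values. If $u$ lies $i$ generations above some leaf, then $g(u)\ge c\eps t^i$. Every leaf below $u$ is therefore at distance at least $ci-C$ from $u$. By Lemma~\ref{lem:contract}, new boundary values change $\log\Gamma_u$ by at most $C\gamma^{ci}$. This is summable in $i$, so the path weight of each leaf changes by a bounded factor.
\end{proof}

\subsection{Comparison with regular trees}

\begin{proof}[Proof of Theorem~\ref{thm:theta}]
Regard $\Gamma=(1-y)/t$ and $Y=\Phi^{-1}(y)$ as functions of $y\in[y_*,1)$. The ratio
\[
k(y):=\frac Yy=\frac{t^2}{1-y}-\frac\delta y
\]
increases from $1$ to $\infty$, and $\Gamma=\Gamma_{[k(y)]}$. If some function bounded between positive constants satisfies \eqref{eq:psi} with exponent $q\ge 1$ and $Y=\sum_iy_i$, then $\Sigma_j(q)$ is bounded, so $p\le q$.

\textbf{Proof of (1).} The $k$-ary tree gives $k\Gamma_{[k]}^p\le1$, which is the lower bound. For the upper bound, let $q=\sup_{k>1}\log k/\log(1/\Gamma_{[k]})$. Then $\Gamma^qY\le y$ for every $y$, so the function $y\mapsto y$ satisfies the criterion above.

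\textbf{Proof of (2).} For $\delta$ near $\delta_0$, let $q=1/(1-\theta_k)>1$, let $\bar y=1-t\Gamma_{[k]}$, and write $z=y-\bar y$. The function
\[
f(y):=\log\big(k(y)\Gamma^q\big)=(q-1)\log(1-y)+\log(t^2+\delta-\delta/y)-q\log t
\]
vanishes at $\bar y$ and has $f''\le-(q-1)$. Hence $f\le\eps z-2\eta z^2$ for some fixed $\eta\in(0,1/4]$, where $\eps=f'(\bar y)$ tends to $0$ as $\delta\to\delta_0$. Put $s=Y'(\bar y)/k>1$ and $\alpha=\eps/(1-s)$. We check the criterion for the function $y(1+\alpha z-\eta z^2)$.

Let $\langle\cdot\rangle$ denote the average over the children with weights $y_i/Y$. We need
\[
f(y)+\log\big(1+\alpha\langle z_i\rangle-\eta\langle z_i^2\rangle\big)\le\log(1+\alpha z-\eta z^2).
\]
For small $\alpha$ the right side is at least $\alpha z-\frac32\eta z^2$. So it is enough that
\[
\alpha\big(\langle z_i\rangle-sz\big)\le\tfrac\eta2\,\Delta,\qquad\Delta:=z^2+\langle z_i^2\rangle .
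\]
As $\alpha\to0$, this follows from $|\langle z_i\rangle-sz|\le C\Delta$. That bound is trivial unless $\Delta$ is small. If $\Delta$ is small, then $Y$ is close to $k\bar y$, the weights $y_i/Y$ are bounded below, and every $z_i$ is $O(\sqrt\Delta)$. There are then exactly $k$ children, and
\[
\langle z_i\rangle=\frac{Y(y)-Y(\bar y)}k+O(\Delta)=sz+O(\Delta).
\]

\textbf{Proof of (3).} Fix a real $k\in(1,t^2)$, and take the spherically symmetric tree with $2^{\lfloor j\log_2k\rfloor}$ vertices at depth $j$. Iterating $y_u\le t^{-2}(\delta+\sum_wy_w)$ gives $y_u\le C_k\delta$ at every vertex. Thus $\Gamma_u\to1/t$ uniformly, and $\liminf_{\delta\downarrow0}p\ge\log k/\log t$. Now let $k\uparrow t^2$ and recall that $p<2$.
\end{proof}

\begin{remark}\label{rem:alternate}
If the first supremum in Theorem~\ref{thm:theta}(1) is attained at two integers $k\ne l$, then no regular tree is optimal. Let $\Gamma,\Gamma'$ be the weights of the tree whose generations alternate between $k$ and $l$ children. Put $m=1/(\Gamma\Gamma')$ and $m_0=1/(\Gamma_{[k]}\Gamma_{[l]})$. Multiplying the two recursions gives
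\[
m+\frac{kl}m=m_0+\frac{kl}{m_0}-\big(\Gamma_{[k]}^{-1}-\Gamma_{[l]}^{-1}\big)\big(k\Gamma_{[k]}-l\Gamma_{[l]}\big).
\]
Both $\Gamma_{[k]}^{-1}$ and $k\Gamma_{[k]}$ increase with $k$, and $m,m_0>\sqrt{kl}$ by Lemma~\ref{lem:contract}. So $m<m_0$, which gives $\theta>\theta_k$.
\end{remark}

\section{Tails of the vertex fields}\label{sec:tails}

We return to the Galton--Watson tree, with $\delta=\delta(\mu)$ and $V=V_\varphi$ for a unit $\varphi\in\cF_\mu$. Since $V(T)=0$ when the root is isolated, the next two propositions prove the tail bounds in Theorem~\ref{thm:main}.

\begin{prop}\label{prop:upper}
We have $\EE\exp\big(c\deg(o)\,|V(T)|^\beta\big)\le C$.
\end{prop}

\begin{proof}
\textbf{Moments are finite.} For an integer $q\ge3$, expanding the $q$th power of a compound Poisson sum and using stationarity of $\pi$ gives
\[
\EE|b_o^{(j+1)}|^q\le dt^{-q}\,\EE|b_o^{(j)}|^q+C_q\big(1+\EE|b_o^{(j)}|^{q-1}\big)^q .
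\]
Here $dt^{-q}<1$, and the second moments are bounded by (B). By induction on $q$, all moments are bounded uniformly in $j$. So $b_o$ has all moments.

\textbf{A subadditive quantity.} Put $Z_u:=|b_u|^\beta\Psi(y_u)^{-\beta/p}$ if $T_u$ is infinite. If $T_u$ is finite, then $b_u=0$ and we put $Z_u:=0$. Fix a depth $j$. The recursion for $b$ gives
\[
Z_o^{1/\beta}\le\sum_{x}\lambda_x^{1/p}Z_x^{1/\beta},\qquad\lambda_x:=\frac{g(x)^p\Psi(y_x)}{\Psi(y_o)},
\]
where $x$ runs over the vertices at depth $j$ with infinite subtrees. By \eqref{eq:antichain}, $\sum_x\lambda_x\le1$, so H\"older's inequality gives $Z_o\le\sum_xZ_x$. Choose $j$ so large that always $\lambda_x^{1/p}\le1/4$.

Let $Z_*=\max_xZ_x$. If $\sum_xZ_x\le(1+4^{-\beta})Z_*$, we separate the largest term and apply H\"older's inequality to the others. This gives $Z_o^{1/\beta}\le\frac12Z_*^{1/\beta}$. Otherwise $\sum_xZ_x^q\le(1+4^{-\beta})^{1-q}(\sum_xZ_x)^q$. In both cases, for all $q$ larger than a constant $q_0$,
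\begin{equation}\label{eq:mixed}
Z_o^q\le2^{-q}\sum_xZ_x^q+2\Big[\Big(\sum_xZ_x\Big)^q-\sum_xZ_x^q\Big].
\end{equation}

\textbf{Summing the moments.} Let $m_q=\max_a\EE[Z_o^q\mid\sigma(o)=a]<\infty$, and let $N$ be the size of generation $j$. Note that $\EE2^N<\infty$. Given the first $j$ labeled generations, the $Z_x$ are independent. Enlarge $q_0$ so that $2^{-q_0}d^j\le1/2$. Taking expectations in \eqref{eq:mixed} and absorbing the first term gives
\[
\frac{m_q}{q!}\le4\,\EE\sum_{\substack{q_1+\dots+q_N=q\\0\le q_i<q}}\ \prod_{i=1}^N\frac{m_{q_i}}{q_i!}\qquad(q>q_0).
\]
So $f_q:=\sum_{i=1}^qm_is^i/i!$ satisfies, as long as $f_{q-1}\le1$,
\[
f_q\le f_{q_0}+4\,\EE\big[(1+f_{q-1})^N-1-Nf_{q-1}\big]\le f_{q_0}+4\,\EE[2^N]\,f_{q-1}^2 .
\]
For small $s>0$, induction gives $f_q\le2f_{q_0}$ for all $q$. Hence $\EE\exp(c|b_o|^\beta)\le C$.

Finally, $V(T)=t\sum_{w\sim o}b_w/(t^2-1+\delta+\sum_{w\sim o}y_w)$, and the denominator is at least $y_0\deg(o)$. By Jensen's inequality, $\deg(o)|V(T)|^\beta\le C\sum_{w\sim o}|b_w|^\beta$. Given the root label, the right side is a compound Poisson sum whose terms have an exponential moment. This proves the claim.
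\end{proof}

We state the lower bound in a form that covers multiple eigenvalues.

\begin{prop}\label{prop:lower}
The unit sphere of $\cF_\mu$ is covered by finitely many sets $O$ such that, for all large $s$,
\[
\PP\big(|V_\varphi(T)|\ge s\text{ for all }\varphi\in O\big)\ge\exp(-Cs^\beta).
\]
\end{prop}

\begin{proof}
By compactness it suffices to treat a neighborhood of a given unit vector $\varphi_0$. Changing its sign if necessary, choose a label $a$ with $\varphi_0(a)>0$. Since $Q\varphi_0=\mu\varphi_0$, there is a label $a'$ with $Q_{aa'}>0$ and $\varphi_0(a')>0$. Also $Q_{a'a}>0$. By (B) and linearity in $\varphi$, there is a neighborhood $O$ of $\varphi_0$ with the following property. Given either root label, with probability at least $c$ we have $b_o\ge c$ for all $\varphi\in O$.

Take $\tau$ from Proposition~\ref{prop:extremal}, and label its generations alternately by $a$ and $a'$. Consider the event that $T$ consists of this labeled tree together with subtrees hanging from its leaves, and that $b_x\ge c$ for every leaf $x$ and every $\varphi\in O$. The degrees of $\tau$ are bounded, so this event has probability at least $\exp(-C\eps^{-p})$. On it,
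\[
V_\varphi(T)\ge b_o=\sum_{\text{leaves}}g(x)b_x\ge c\,\eps^{1-p}.
\]
Choose $\eps$ so that the right side equals $s$. Then $\eps^{-p}=Cs^\beta$. If $\mu<0$, choose $a'$ with $\varphi_0(a')<0$ instead, and require $(-1)^{|x|}b_x\ge c$ at the leaves.
\end{proof}

We also need a rate for the local approximation of $V$. For any depth $i$, (B) and (C) give
\begin{equation}\label{eq:treeformula}
V(T)=\sum_{|x|=i}\omega(x)V(T_x),\qquad\omega(x):=g(x)\,\frac{t-\Gamma_x}{t-\Gamma_o}.
\end{equation}

\begin{lemma}\label{lem:local}
For every $j$, $\big\|V(T)-\EE[V(T)\mid B_j(T,o)]\big\|_{L^2}\le Ce^{-cj}$.
\end{lemma}

\begin{proof}
Let $i<j$, and compute $\wh\omega$ from the boundary value $\Gamma=0$ at depth $j$. By Lemma~\ref{lem:contract}, $|\wh\omega-\omega|\le C\gamma^{j-i}$. Replacing $\omega$ by $\wh\omega$ in \eqref{eq:treeformula} therefore costs at most $Cd^i\gamma^{j-i}$ in $L^2$. Given $B_j(T,o)$, the coefficients $\wh\omega(x)\le C(t/(t^2+\delta))^i$ are fixed and the $V(T_x)$ are independent. The expected conditional variance of the new sum is thus at most $Cd^i(t/(t^2+\delta))^{2i}=C\gamma^{2i}$. Take $i$ to be a small multiple of $j$.
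\end{proof}

\section{Finite convergence}\label{sec:finite}

Let $\ell:=\lfloor\frac1{100}\log_dn\rfloor$. We use the following standard facts about neighborhoods; compare \cite[Lemmas 29--30 and Proposition 31]{BLM}.

\begin{enumerate}
\item[(N1)] With high probability, all degrees are at most $\log n$ and every ball of radius $5\ell$ contains at most one cycle.
\item[(N2)] With probability $1-O(n^{-20})$, we have $|B_j(G,u)|\le d^j\log^2n$ for all $u$ and $j$.
\item[(N3)] If $\tau$ is a labeled tree with at most $n^{1/4}$ vertices, then $\PP(B_j(G,u)\cong\tau)\le C\,\PP(B_j(T,o)\cong\tau)$.
\item[(N4)] The balls of radius $5\ell$ around two given vertices can be coupled, with failure probability $O(n^{-1/3})$, to the balls in two independent copies of $T$ with the corresponding root labels.
\end{enumerate}

For (N3), count the embeddings of $\tau$. Given the root label, the two probabilities have ratio $1+O(|\tau|^2/n)$.

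\subsection{Stability of the outliers}

Let $\varphi_1,\dots,\varphi_m$ be an orthonormal basis of $\cF_\mu$, and write $V_i=V_{\varphi_i}$. For a spanning subgraph $F$ of $G$, let $U_i(F,u)$ be $\EE[V_i(T)\mid B_\ell(T,o)\cong B_\ell(F,u)]$ truncated to $[-\log n,\log n]$. Set it to zero if $B_\ell(F,u)$ is not a tree. Let $\sU_F$ be the $n\times m$ matrix with entries $U_i(F,u)/\sqrt n$, and write $H_F=H(t,F)$.

Fix disjoint closed intervals in $(-\infty,0)$ centered at the distinct limiting outliers. Let $\Pi_F$ be the spectral projection of $H_F$ onto the interval centered at $-\delta=-\delta(\mu)$.

\begin{dfn}
Given $c_1\in(0,1/4]$, call $F$ \emph{good} if the range of $\Pi_F$ has an orthonormal basis, forming the columns of an $n\times m$ matrix $\sW_F$, such that
\[
\|\sW_F-\sU_F\|\le n^{-c_1},\qquad\|(H_F+\delta)\sW_F\|\le n^{-c_1}.
\]
Fix one such basis as a function of $F$. The \emph{exceptional set} $\cE(F)$ consists of the vertices whose row in $\sqrt n(\sW_F-\sU_F)$ has norm greater than $n^{-c_1/2}$. If $F$ is not good, put $\cE(F)=\emptyset$.
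\end{dfn}

In all cases $|\cE(F)|\le mn^{1-c_1}$.

\begin{prop}\label{prop:good}
For some $c_1>0$, with high probability, every graph $F$ obtained from $G$ by deleting a set of edges inside one ball of radius $3\ell$ is good.
\end{prop}

\begin{proof}
We work on the events in (A), (N1) and (N2).

\textbf{Approximate eigenvectors.} On the tree, let $e=U_i-V_i$. Lemma~\ref{lem:local} and Proposition~\ref{prop:upper} give $\|e(o)\|_{L^2}\le n^{-c}$ and $\|e(o)\|_{L^8}\le C$. Hence $\|e(o)\|_{L^4}\le n^{-c}$. By (C), $(H+\delta)U_i=(H+\delta)e$. Cauchy--Schwarz and the mass transport principle give
\[
\EE\big|[(H+\delta)U_i](o)\big|^2\le C\,\EE\Big[e(o)^2\Big(1+\deg(o)^2+\sum_{w\sim o}\deg(w)\Big)\Big]\le n^{-c}.
\]
On $G$, all entries of $U_i$ and $(H_G+\delta)U_i$ are $O(\log^2n)$. Using (N4), with Markov's inequality for the residual and Chebyshev's inequality for the Gram matrix, we obtain with high probability
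\begin{equation}\label{eq:approx}
\|(H_F+\delta)\sU_F\|\le n^{-c},\qquad\|\sU_F^{\mathsf T}\sU_F-I\|\le n^{-c}
\end{equation}
for $F=G$. Deleting edges inside $B_{3\ell}(G,u)$ affects only the rows in $B_{5\ell}(G,u)$, of which there are at most $n^{1/4}$. So \eqref{eq:approx} holds for all the graphs $F$ at once, with a smaller $c$. The same applies to each positive informative eigenvalue.

\textbf{No new outliers.} If each component of a graph has at most one cycle, we can orient its edges with in-degrees at most one. Its Bethe Hessian then has quadratic form
\[
\sum_{a\to b}(f(a)-tf(b))^2+(t^2-1)\sum_{a\text{ of in-degree }0}f(a)^2\ge0 .
\]
Thus $H_F$ is nonnegative on vectors supported in $B_{4\ell}(G,u)$. We now use the IMS localization formula. Let $\zeta=\frac\pi2\min\{1,(\operatorname{dist}_G(u,\cdot)-3\ell)_+/\ell\}$. For any $f$, put $f_1=f\sin\zeta$ and $f_2=f\cos\zeta$. Then
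\[
\langle f,H_Ff\rangle=\langle f_1,H_Gf_1\rangle+\langle f_2,H_Ff_2\rangle-2t\sum_{ab\in E(F)}\big(1-\cos(\zeta(a)-\zeta(b))\big)f(a)f(b).
\]
The second term is nonnegative, and the last is $O(\ell^{-2}\log n)\|f\|^2=o(1)\|f\|^2$. By (A), the first is at least $-\eps\|f\|^2$ on a subspace of codimension at most $r_+$. So $H_F$ has at most $r_+$ eigenvalues below $-2\eps$. Choose $\eps$ so that all our intervals lie below $-2\eps$.

We conclude as in \cite[Proposition 7.3]{DM2}. By \eqref{eq:approx}, $\|(I-\Pi_F)\sU_F\|\le Cn^{-c}$, so $\Pi_F$ has rank at least $m$. Summing over the intervals forces equality. The matrix $\sW_F=\Pi_F\sU_F(\sU_F^{\mathsf T}\Pi_F\sU_F)^{-1/2}$ has the required properties.
\end{proof}

\subsection{Removing a ball}

Let $1\le R\le\ell$ and $L:=R+\ell$. For a vertex $o$ of $F$, let $S$ be the set of vertices at distance exactly $R$ from $o$. Let $F^o$ be obtained by deleting every edge with an endpoint in $B_{R-1}(F,o)$. If $B_L(F,o)$ is a tree, write $\EE_B$ for expectation over $T$ given $B_L(T,o)=B_L(F,o)$.

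\begin{prop}\label{prop:entry}
There is $c_2>0$, independent of $R$, with the following property. Suppose that $F$ and $F^o$ are good, that $B_L(F,o)$ is a tree with at most $n^{1/4}$ vertices, and that
\begin{equation}\label{eq:boundary}
\EE_B|V_i(T_x)|\le\log n\qquad\text{for all }x\in S,\ i\le m.
\end{equation}
Let $v=\sqrt n\,\sW_F\,\xi$ be an eigenvector of $H_F$, where $|\xi|=1$. Put $\varphi=\sum_i\xi_i\varphi_i$ and $M=\|v\|_\infty$. Then
\[
|v(o)-\overline V_\varphi(F,o)|\le CM\Big(|S|^{3/2}n^{-c_2}+|S\cap\cE(F^o)|\,t^{-R}\log n\Big).
\]
\end{prop}

\begin{proof}
Note that $M\ge1$, and that the eigenvalue $-\delta'$ of $v$ satisfies $|\delta'-\delta|\le n^{-c_1}$. On $B_L(F,o)$, compute weights $\wh\Gamma$ with shift $\delta'$ and boundary value $\wh\Gamma=0$ at depth $L$. Define $\wh\omega$ on $S$ as in \eqref{eq:treeformula}. By Lemma~\ref{lem:contract}, for every tree $T$ extending the ball,
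\begin{equation}\label{eq:omega}
|\wh\omega(x)-\omega(x)|\le n^{-c},\qquad|\wh\omega(x)|\le Ct^{-R}.
\end{equation}

\textbf{An approximate eigenvector of $F^o$.} For $x\in S$ and $z$ in the part of the ball at or below $x$, let $f_x(z)$ be the product of $\wh\Gamma$ over the path from $x$ to $z$, including both ends. Set $f_x=0$ elsewhere. Define $w=0$ on $B_{R-1}(F,o)$, and at all other vertices put
\[
w:=v-\sum_{x\in S}\alpha_xf_x,\qquad\alpha_x:=\frac{tv(x^-)-v(x)}{t-\wh\Gamma_x}.
\]
We have $|\alpha_x|\le CM$, and the $f_x$ have disjoint supports, so $\|w\|_\infty\le CM$.

At $x\in S$, the operator $H_{F^o}+\delta'$ sends $v$ to $tv(x^-)-v(x)$ and $f_x$ to $t-\wh\Gamma_x$. These contributions cancel in $w$. At depths strictly between $R$ and $L$, it sends $f_x$ to zero by \eqref{eq:gamma}. The only residual of $w$ is therefore $t\alpha_xf_x(z^-)$, at the vertices $z$ of depth $L$. By Lemma~\ref{lem:contract},
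\[
\|(H_{F^o}+\delta')w\|_2\le CM|S|^{1/2}\gamma^{\ell/2}.
\]
The spectral theorem gives the same bound for $\|w-\Pi_{F^o}w\|_2$.

Write $\Pi_{F^o}w=\sqrt n\,\sW_{F^o}\xi'$. The vectors $v,w$ and the matrices $\sU_F,\sU_{F^o}$ agree outside $B_L(F,o)$. Hence $\|v-w\|_2\le CMn^{1/8}$ and $\|\sW_F-\sW_{F^o}\|\le Cn^{-c_1}$, so $|\xi'-\xi|\le CMn^{-c_1}$. Outside $\cE(F^o)$, the rows of $\sqrt n\,\sW_{F^o}$ have norm $O(\log n)$ and are within $n^{-c_1/2}$ of the rows of $\sqrt n\,\sU_{F^o}$. For $x\in S$, the ball $B_\ell(F^o,x)$ is exactly the part of $B_L(F,o)$ at or below $x$. By \eqref{eq:boundary} no truncation occurs, so $U_i(F^o,x)=\EE_BV_i(T_x)$. It follows that
\begin{equation}\label{eq:w}
|w(x)-\EE_BV_\varphi(T_x)|\le
\begin{cases}CM|S|^{1/2}n^{-c}&x\in S\setminus\cE(F^o),\\ CM\log n&x\in S\cap\cE(F^o).\end{cases}
\end{equation}

\textbf{Returning to the center.} Put $\wh b_u:=v(u)-\wh\Gamma_uv(u^-)$. The eigenvector equation gives
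\[
\wh b_u=\wh\Gamma_u\sum_{z\in\ch(u)}\wh b_z\quad(0<|u|<R),\qquad
\Big(1-\frac{\wh\Gamma_o}t\Big)v(o)=\wh\Gamma_o\sum_{z\in\ch(o)}\wh b_z .
\]
The definition of $w$ gives $\wh b_x=(1-\wh\Gamma_x/t)w(x)$ for $x\in S$. Together with \eqref{eq:treeformula}, these identities yield
\[
v(o)=\sum_{x\in S}\wh\omega(x)w(x),\qquad\overline V_\varphi(F,o)=\sum_{x\in S}\EE_B[\omega(x)V_\varphi(T_x)].
\]
Subtract, and apply \eqref{eq:boundary}, \eqref{eq:omega} and \eqref{eq:w}.
\end{proof}

We now fix $R=\lfloor\eps_1\log n\rfloor\le\ell$, with $\eps_1>0$ so small that $d^R\log^2n\le n^{\min(c_1,c_2)/2}$ for large $n$. This also fixes $L$. Call a pair $(F,o)$ \emph{typical} if:
\begin{enumerate}
\item[(i)] $|B_j(F,o)|\le d^j\log^2n$ for all $j$;
\item[(ii)] $|S\cap\cE(F^o)|\le K$;
\item[(iii)] if $B_L(F,o)$ is a tree, then \eqref{eq:boundary} holds and $\deg(o)|\overline V_{\varphi_i}(F,o)|^\beta\le K\log n$ for all $i$.
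\end{enumerate}

\begin{lemma}\label{lem:typical}
If $K$ is a large enough constant, then with high probability $(G,o)$ and $(G-ab,o)$ are typical for all vertices $o$ and all edges $ab$.
\end{lemma}

\begin{proof}
For fixed $a,b$, the law of $G$ with the pair $ab$ removed has density at most $2$ with respect to the law of $G$. By a union bound, it suffices to show that $(G,o)$ fails to be typical with probability $O(n^{-10})$. Condition (i) is (N2).

For (ii), reveal the spheres around $o$ up to radius $R-1$. Then reveal all other pairs except those joining the last sphere to the complement of $B_{R-1}(G,o)$. This determines $G^o$ and hence $\cE(G^o)$. The unrevealed pairs keep their independent laws. If $|B_{R-1}(G,o)|\le n^{c_1/2}$, each outside vertex therefore belongs to $S$ independently, with probability at most $Cn^{c_1/2-1}$. Since $|\cE(G^o)|\le mn^{1-c_1}$, condition (ii) fails with conditional probability at most $(Cn^{-c_1/2})^K$.

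By (i) and (N3), it suffices to check (iii) on the tree. We use Proposition~\ref{prop:upper}, the conditional Jensen inequality and Markov's inequality. They show that \eqref{eq:boundary} fails with probability at most $Cd^R\exp(-c\log^\beta n)$, and that the second bound fails with probability at most $Cn^{-cK}$.
\end{proof}

\section{The largest entry}\label{sec:largest}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:entry}]
We work on the events of (N1), Proposition~\ref{prop:good} and Lemma~\ref{lem:typical}, and we normalize vectors to have length $\sqrt n$. Let $M_F$ be the maximum of $\|v\|_\infty$ over normalized $v$ in the range of $\Pi_F$.

Let $F=G$ or $F=G-ab$, and suppose that $F^u$ is good and $B_L(F,u)$ is a tree. Apply Proposition~\ref{prop:entry} to an orthogonal eigenbasis and take linear combinations. Every normalized $v=\sqrt n\,\sW_F\xi$ then satisfies, with $\varphi=\sum_i\xi_i\varphi_i$,
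\begin{equation}\label{eq:key}
|v(u)-\overline V_\varphi(F,u)|\le n^{-c}M_F,\qquad\text{and hence}\qquad|v(u)|\le C(\log n)^\theta+n^{-c}M_F .
\end{equation}
The second bound uses (iii).

\paragraph{Vertices near a cycle.} Suppose $B_L(G,o)$ contains a cycle. Let $ab$ be one of its edges, and put $F=G-ab$. For $u\in\{o,a,b\}$, the ball $B_L(F,u)$ lies in $B_{4\ell}(G,o)$, so it is a tree by (N1). The graph $F^u$ differs from $G$ only inside $B_{3\ell}(G,o)$, so it is good. Thus \eqref{eq:key} holds for $F$ at these three vertices.

Both $F$ and $G$ are good, and $\|\sU_F-\sU_G\|=o(1)$. So $\|\Pi_F-\Pi_G\|=o(1)$, and each projection maps the range of the other onto its own range with bounded inverse. The matrix $H_G-H_F$ is bounded and supported on $\{a,b\}^2$. For eigenvectors $v$ of $H_G$ and $v'$ of $H_F$ in the respective ranges, the spectral theorem therefore gives
\[
\|v-\Pi_Fv\|_2\le C(|v(a)|+|v(b)|),\qquad\|v'-\Pi_Gv'\|_2\le C(|v'(a)|+|v'(b)|).
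\]
The first inequality, applied to an eigenbasis, shows that $M_F\le CM_G$. The second, together with \eqref{eq:key}, gives
\[
|(\Pi_Gv')(o)|\le C(\log n)^\theta+Cn^{-c}M_G .
\]
Letting $v'$ run over an eigenbasis, we obtain the same bound at $o$ for every normalized vector in $E_{\mu,n}$.

\paragraph{The upper bound.} Every vertex has now been covered, so $M_G\le C(\log n)^\theta+Cn^{-c}M_G$. Hence $M_G\le C(\log n)^\theta$. Substituting this in \eqref{eq:key} gives the approximation in Theorem~\ref{thm:entry}, with the isometry $\sW_G\xi\mapsto\sum_i\xi_i\varphi_i$. The degree bound in that theorem follows from (iii), since all degrees are at most $\log n$.

\paragraph{The lower bound.} By Lemma~\ref{lem:local}, there is $c_3\in(0,1/10)$ such that, on the tree,
\[
\PP\Big(\sup_{\varphi\text{ unit}}|V_\varphi(T)-\overline V_\varphi(T,o)|>1\Big)\le n^{-c_3}.
\]
Take $s=c(\log n)^\theta$ with $c$ so small that the probability in Proposition~\ref{prop:lower} is at least $2n^{-c_3}$. For each set $O$ in that proposition, let $N_O$ count the vertices $u$ for which $B_L(G,u)$ is a tree and $|\overline V_\varphi(G,u)|\ge s-1$ for all $\varphi\in O$. By (N4),
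\[
\EE N_O\ge\tfrac12n^{1-c_3},\qquad\operatorname{Var}N_O\le Cn^{5/3}.
\]
So with high probability $N_O>0$ for each of the finitely many sets $O$. These sets cover the unit sphere. By Theorem~\ref{thm:entry}, every normalized $v\in E_{\mu,n}$ therefore has an entry of absolute value at least $s-2$.
\end{proof}

\end{document}
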